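# How Much Can the Numbering of Access Points Matter? Tubal Rank and Adaptive Sampling under Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** RF fingerprint databases have been modeled as tensors of low tubal rank in order to shorten the site survey. This model takes a Fourier transform along the index of the $n$ access points, although their numbering is largely arbitrary. We ask what the model means, and what a survey costs, when it holds for many numberings. If the tubal rank averages $r$ over all numberings, we show that the radio maps have the form $UX_k+Y_kV^\top$, where the common factors $U,V$ have at most $3r$ columns in total. The constant $3$ is exact for every odd $n\ge3$. If the model holds for only a fraction $p$ of the numberings, the bound becomes $O(Kr)$ with $K=1+\log(1/p)/\log n$. This order is optimal, and the bound extends to $(1+\epsilon)$-approximation of arbitrary tensors. The same quantity governs the survey. For an $N_1\times N_2$ grid with column incoherence $\mu$, a two-pass scheme recovers the database from $O(KrN_1+\mu rN_2\log(rn))$ noiseless fingerprints. Up to the logarithm, this cannot be improved in general.

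**Index Terms.** RF fingerprint, tubal rank, slice permutation, noncommutative rank, adaptive tubal-sampling.

## I. Introduction

A fingerprint-based localization system needs the signal strength of every access point at every point of a floor grid. To reduce the labor of collecting these data, Liu, Aeron, Aggarwal, Wang and Wu [1] stack the radio maps of the $n$ access points into a tensor. They assume that it has low tubal rank in the sense of [2], and choose the survey locations adaptively.

Tubal rank is defined through a Fourier transform along the third mode, so it depends on the order of that mode. In video, time supplies the order. In [1] the third mode lists randomly deployed access points whose positions are unknown, and no order is supplied. If the model holds for the order in which a phone happens to list the access points, it ought to hold for many other orders. We study the consequences of this requirement.

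Earlier work falls into three groups. The first concerns slice order. Zheng et al. [3] show that t-SVD recovery changes when slices are permuted, and they search for a good order. Ji et al. [4] examine the same sensitivity in clustering. To our knowledge, there is no description of the tensors that have low tubal rank in many orders.

The second group concerns sampling. For one matrix, adaptivity removes the need for row incoherence [5]. For a tensor, all Fourier slices must share the same sample locations. The guarantees for random tubes [6] and random slices [7] assume both row and column incoherence. The recent common-index pivoting method [8] assumes that the frequencies are aligned. The budget in [1] contains a parameter $\xi_0$ which, as used in Appendix A of that paper, can be of order $n$.

The third group concerns spaces of matrices. If *every* linear combination of the slices has rank at most $R$, then common factors with $2R$ columns exist [9], [10], and the factor $2$ is optimal [11]. Relabeling provides only finitely many combinations, and they are far from generic, so this theorem does not apply.

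### A. Summary of Contributions

For a nonempty set $\Gamma$ of labelings, define
$$K=K(\Gamma)=1+\frac{\log(n!/|\Gamma|)}{\log n}.\tag{1}$$
Thus $K=1$ when all labelings are allowed, $K\le t+1$ when $t$ labels are prescribed, and $n/2\le K\le n$ for a single labeling.

- We show that the tubal rank averaged over all labelings equals a label-free rank up to a factor of $3$, which is sharp (Theorem 1).
- We show that on average over $\Gamma$, the rank-$r$ t-SVD approximates no better, up to a factor $1+\epsilon$, than a label-free model of rank $O_\epsilon(Kr)$ (Theorem 2). In particular, only a fraction $n^{1-\Omega(t)}$ of the labelings can lower the rank by a factor $t$.
- We give an adaptive survey that reads $O(Kr)$ full columns of the grid, with no row incoherence or alignment assumption (Theorem 3). We also prove a matching lower bound (Theorem 4).

Section II sets up the problem, and Section III treats a uniformly random labeling. Section IV describes the survey, Section V gives the general bounds, and Section VI shows that they are tight. Section VII concludes. The longer proofs are in the Appendix.

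## II. System Model and Problem Statement

Throughout, $n\ge3$, $\omega=e^{-2\pi i/n}$, and $r\ge1$ is an integer. Logarithms are natural and $\log_+=\max(\log,0)$. The letter $C$ denotes absolute constants that may change from line to line. For a matrix $M$ with singular values $s_1\ge s_2\ge\cdots$, put
$$\|M\|_{(r)}^2=\sum_{i\le r}s_i^2,\qquad \tau_r(M)=\sum_{i>r}s_i^2 .$$
The function $\|\cdot\|_{(r)}$ is a norm. All projections are orthogonal.

### A. System Model

Access point $k\in\{0,\dots,n-1\}$ has radio map $T_k\in\mathbb R^{N_1\times N_2}$. These maps are the frontal slices of a tensor $\mathcal T$. Visiting the grid point $(i,j)$ reveals the tube $\mathcal T(i,j,:)$.

A *labeling* is a permutation $\sigma$ of $\mathbb Z_n$, which places $T_k$ in position $\sigma(k)$. The resulting Fourier slices are
$$T_{\sigma,f}=\sum_k\omega^{f\sigma(k)}T_k,\qquad f\in\mathbb Z_n .$$
We use the same notation for other tensors. The tubal rank and the squared error of the best tubal-rank-$r$ approximation are [2]
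$$r_\sigma=\max_f\operatorname{rank}T_{\sigma,f},\qquad e_r(\sigma)=\frac1n\sum_f\tau_r(T_{\sigma,f}).$$

**Definition 1 (Label-free rank).** $\rho(\mathcal T)$ is the least $u+v$ for which there are real matrices $U$ and $V$, with $u$ and $v$ columns, and real matrices $X_k,Y_k$, such that
$$T_k=UX_k+Y_kV^\top\quad\text{for all }k.$$
Equivalently, $\Pi_1T_k\Pi_2=0$ for all $k$, where $\Pi_1,\Pi_2$ are projections of coranks $u,v$.

This quantity is known as the noncommutative rank [10]. It does not depend on the labeling, and $r_\sigma\le\rho(\mathcal T)$ for every $\sigma$.

**Definition 2 (Admissible labeling).** A labeling $\sigma$ is *$(r,\mu)$-admissible* for $\mathcal T$ if $r_\sigma\le r$ and, for every $f$, the projection onto the column space of $T_{\sigma,f}$ has diagonal entries at most $\mu r/N_1$.

The rank and tensor-column incoherence assumptions of [1] imply that the labeling in use is admissible.

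### B. Problem Statement

Let $\Gamma$ be a known set of labelings that the surveyor regards as equally good. We write $\mathbb E_\Gamma$ for the average over $\sigma\in\Gamma$, and $\mathbb E_\sigma$ for the average over all labelings. We ask two questions.

1. If $r_\sigma$ or $e_r(\sigma)$ is small on $\Gamma$, how close is $\mathcal T$ to a tensor of small label-free rank?
2. If most labelings in $\Gamma$ are admissible, how many tubes must be read to recover $\mathcal T$?

## III. Uniformly Random Labeling

We begin with the case in which nothing is known about the order. Call a real tensor $\mathcal B$ *balanced* if
$$\sum_kB_kB_k^\top\preceq \mathrm{Id},\qquad \sum_kB_k^\top B_k\preceq \mathrm{Id}.$$
The first lemma reduces questions about rank to questions about the energy of a balanced tensor. It is a regularized form of operator scaling [12]. The underlying equation and its connection with noncommutative rank are known [13]. Appendix A proves the version we need.

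**Lemma 1.** *Let $\mathcal A$ be a real tensor. For each $\lambda>0$ one can choose real symmetric $0\prec P,Q\preceq\mathrm{Id}$ so that $B_k=\lambda^{-1/2}P^{1/2}A_kQ^{1/2}$ is balanced, and so that the numbers $\kappa_\lambda=\|\mathcal B\|_F^2$ have the following properties.*

*(a) $\rho(\mathcal A)\le\sup_\lambda\kappa_\lambda$.*

*(b) If $\kappa_\lambda\le s$ for an integer $s$, there are projections $\Pi_1,\Pi_2$ of corank at most $s$ with $\sum_k\|\Pi_1A_k\Pi_2\|_F^2\le\lambda s$.*

Next we compare second and fourth moments, as in proofs of noncommutative Khintchine inequalities [14]. Our coefficients are dependent, being a random arrangement of the roots of unity. They nevertheless satisfy the inequality with the same constant as complex Gaussians, for every $n$. See Appendix B.

**Lemma 2.** *Let the $B_k$ be real with $\sum_kB_k=0$. Put $S_1=\|\sum_kB_kB_k^\top\|_F^2$ and $S_2=\|\sum_kB_k^\top B_k\|_F^2$. Then*
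$$\mathbb E_\sigma\|B_{\sigma,1}\|_F^2=\frac n{n-1}\|\mathcal B\|_F^2,\qquad 
\mathbb E_\sigma\|B_{\sigma,1}B_{\sigma,1}^*\|_F^2\le\Big(\frac n{n-1}\Big)^2(S_1+S_2).$$

**Theorem 1.** *Every real tensor satisfies*
$$\mathbb E_\sigma r_\sigma\le\rho(\mathcal T)\le3\,\mathbb E_\sigma r_\sigma .$$

*Proof.* Only the upper bound needs proof. Let $\bar T=\frac1n\sum_kT_k$ and $A_k=T_k-\bar T$, so that $A_{\sigma,1}=T_{\sigma,1}$. Scale $\mathcal A$ as in Lemma 1. Balance gives $S_1,S_2\le\kappa_\lambda$.

Since $B_{\sigma,1}$ has rank at most $r_\sigma$, we have $\|B_{\sigma,1}\|_F^2\le\sqrt{r_\sigma}\,\|B_{\sigma,1}B_{\sigma,1}^*\|_F$. Lemma 2 and Cauchy–Schwarz give
$$\kappa_\lambda\le(\mathbb E_\sigma r_\sigma)^{1/2}(2\kappa_\lambda)^{1/2}.$$
Hence $\rho(\mathcal A)\le2\,\mathbb E_\sigma r_\sigma$ by Lemma 1(a). Finally, $\rho(\mathcal T)\le\rho(\mathcal A)+\operatorname{rank}\bar T$, and $n\bar T=T_{\sigma,0}$ has rank at most $r_\sigma$ for every $\sigma$. ∎

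## IV. Proposed Adaptive Sampling Approach

A few random rows of the grid reveal the row space of each Fourier slice. Each Fourier slice is then determined by $r$ of its columns. The difficulty is that different frequencies may need different columns, up to order $rn$ in all.

Relabeling helps because a visit records every access point. The same measurements can be analyzed under many labelings, and each labeling places further linear constraints on the rows not yet visited.

Suppose that a set $I$ of rows has been read. Let $W_{\sigma,f}\subseteq\mathbb C^{N_2}$ be the span of the rows of $T_{\sigma,f}$ indexed by $I$. Define a real vector space of horizontal slices by
$$L_\sigma=\{a\in\mathbb R^{1\times N_2\times n}:\ a_{\sigma,f}\in W_{\sigma,f}\text{ for all }f\}.$$
If some $W_{\sigma,f}$ has dimension above $r$, set $L_\sigma=\{0\}$ instead. The complexification of $L_\sigma$ embeds in $\bigoplus_fW_{\sigma,f}$, so $\dim L_\sigma\le rn$ in both cases.

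> **Algorithm 1: Adaptive tubal-sampling with relabeling**
>
> **Input:** $\Gamma,r,\mu$ and $\delta\in(0,1)$. Set $h=\lceil4rn+8\log(3/\delta)\rceil+1$ and $m=\lceil\mu r\log(3rnh/\delta)\rceil$.
>
> **1st-pass sampling.** Read $m$ independent, uniformly random rows of the grid.
>
> **2nd-pass sampling.** Draw $\sigma_1,\dots,\sigma_h$ independently and uniformly from $\Gamma$. Compute $L=\bigcap_tL_{\sigma_t}$ and set $J=\emptyset$. While some nonzero $a\in L$ vanishes on all columns in $J$, add to $J$ a column on which $a$ does not vanish. Then read the columns in $J$.
>
> **Estimation.** For each row $i$, output the unique $a\in L$ that agrees with $\mathcal T(i,J,:)$. Report failure if there is none.

Apart from drawing the labelings, this is linear algebra with a polynomial number of exact arithmetic operations.

## V. Performance Bounds

**STEP 1.** Both questions of Section II reduce to the following estimate. It limits how much energy a set of labelings can concentrate in the leading singular values.

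**Lemma 3.** *If $\mathcal B$ is balanced and $\kappa=\|\mathcal B\|_F^2$, then*
$$\mathbb E_\Gamma\,\frac1n\sum_f\|B_{\sigma,f}\|_{(r)}^2\le Cr\Big(K+\log_+\frac\kappa r\Big).$$

Treating one frequency at a time would give $\log(n!/|\Gamma|)$ in place of $K-1$. Appendix C treats about $\log n$ frequencies at once, which produces the denominator in (1).

**STEP 2.** Applying Lemma 3 to the scaled tensor of Lemma 1 answers the first question. See Appendix D.

**Theorem 2.** *For every real tensor $\mathcal T$, every $\Gamma$, every $r$ and every $\epsilon\in(0,1]$, there is a real tensor $\mathcal S$ with*
$$\rho(\mathcal S)\le\frac{Cr}\epsilon\Big(K+\log\frac1\epsilon\Big),\qquad 
\|\mathcal T-\mathcal S\|_F^2\le(1+\epsilon)\,\mathbb E_\Gamma\, e_r(\sigma).$$
*In particular, if $r_\sigma\le r$ for all $\sigma\in\Gamma$, then $\rho(\mathcal T)\le CKr$.*

**Remark 1.** Let $\mathcal T\ne0$, and take for $\Gamma$ the labelings with $r_\sigma\le\rho(\mathcal T)/t$. If this set is nonempty, Theorem 2 gives $K\ge t/C$. Therefore
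$$\Pr_\sigma\big[r_\sigma\le\rho(\mathcal T)/t\big]\le n^{1-t/C}.$$
The bound does not depend on the size of the grid or on the rank.

**STEP 3.** Applying Lemma 3 to a diagonal tensor bounds the length of the second pass.

**Lemma 4.** *Let $a^1,\dots,a^s$ be horizontal slices, each lying in $L_\sigma$ for at least a third of the $\sigma\in\Gamma$. Suppose there are columns $j_1,\dots,j_s$ such that each $a^t$ vanishes on $j_1,\dots,j_{t-1}$ but not on $j_t$. Then $s\le CKr$.*

*Proof.* Rescale $a^t$ so that its tube $\ell^t$ in column $j_t$ has unit length. The tensor with slices $B_k=\operatorname{diag}(\ell^1_k,\dots,\ell^s_k)$ is balanced and has $\kappa=s$.

Let $E_\sigma=\{t:a^t\in L_\sigma\}$ and fix $f$. Consider the vectors $a^t_{\sigma,f}$ with $t\in E_\sigma$ and $\ell^t_{\sigma,f}\neq0$. They form a triangular system, so they are linearly independent. They also lie in $W_{\sigma,f}$, so there are at most $r$ of them. Hence
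$$\|B_{\sigma,f}\|_{(r)}^2\ge\sum_{t\in E_\sigma}|\ell^t_{\sigma,f}|^2 .$$
By Parseval's identity, the right side averages to $|E_\sigma|$ over $f$. Since $\mathbb E_\Gamma|E_\sigma|\ge s/3$, Lemma 3 gives $s/3\le Cr(K+\log_+(s/r))$. This implies $s\le CKr$. ∎

We can now answer the second question. See Appendix E.

**Theorem 3.** *(a) Suppose that all but a fraction $\delta/(3h)$ of the labelings in $\Gamma$ are $(r,\mu)$-admissible for $\mathcal T$. With probability at least $1-\delta$, Algorithm 1 recovers $\mathcal T$ exactly and reads at most*
$$CKrN_1+mN_2=O\big(KrN_1+\mu rN_2\log(rn/\delta)\big)$$
*tubes.*

*(b) If running time is not restricted, the same guarantee is attainable whenever three quarters of the labelings in $\Gamma$ are admissible.*

Thus, if the assumptions of [1] hold for most numberings, the number of access points enters the budget only through a logarithm.

## VI. Performance Evaluation on Worst-Case Tensors

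### A. The Constant in Theorem 1

Let $n$ be odd and $2r=2^n$. Take real symmetric $2r\times2r$ matrices $G_0,\dots,G_{n-1}$ that anticommute and square to the identity. For example,
$$G_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes k}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathrm{Id}_2^{\otimes(n-k-1)}.$$
Let $\bar G$ be their mean, and set $T_k=\mathrm{Id}_r\oplus(G_k-\bar G)$.

The slice $T_{\sigma,0}$ has rank $r$. For $f\ne0$ we have $T_{\sigma,f}=0\oplus G_{\sigma,f}$, and
$$G_{\sigma,f}^2=\sum_k\omega^{2f\sigma(k)}\,\mathrm{Id}=0 .$$
So this slice has rank at most $r$, and $r_\sigma=r$ for **every** labeling. But $(G_0-\bar G)^2=(1-1/n)\,\mathrm{Id}$, so $T_0$ is invertible and $\rho(\mathcal T)=3r$.

For even $n=2q+2$, we adapt the exterior-algebra example of [11]. Let $H\subset\mathbb R^n$ be the zero-sum hyperplane. Let $D_k:\Lambda^qH\to\Lambda^{q+1}H$ be the wedge product with the projection of the $k$th coordinate vector onto $H$. Put $r=\binom{2q}q$ and $T_k=2^{-1/2}\mathrm{Id}_r\oplus D_k$. These are square matrices of size $(3-2/n)r$.

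Wedging with a nonzero complex vector has rank $r$, so $r_\sigma=r$ for every $\sigma$. Also $\sum_kT_kT_k^\top=\sum_kT_k^\top T_k=\frac n2\mathrm{Id}$. If $\Pi_1T_k\Pi_2=0$, then
$$\|T_k\|_F^2\le\|(\mathrm{Id}-\Pi_1)T_k\|_F^2+\|T_k(\mathrm{Id}-\Pi_2)\|_F^2 .$$
Summing over $k$ shows that the two coranks add up to at least the full size. Hence $\rho(\mathcal T)=(3-2/n)r$.

### B. The Factor $K$ in Theorem 2

Let $2t-1\le n$. Let $H_k$ be the $t\times t$ matrix, indexed from $0$, with ones where $i+j=k$ and zeros elsewhere. Put $T_k=H_k\otimes\mathrm{Id}_r$. Let $\Gamma$ consist of the labelings that fix $0,\dots,2t-2$, so that $K\le2t$.

For $\sigma\in\Gamma$, the slice $T_{\sigma,f}=(\omega^{f(i+j)})_{i,j}\otimes\mathrm{Id}_r$ has rank $r$. Since $T_{t-1}$ is invertible, $\rho(\mathcal T)=tr\ge Kr/2$. Thus the order $Kr$, and the exponent in Remark 1, are optimal up to constants for every $n$.

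### C. The Sampling Budget

**Theorem 4.** *Let $t$ divide $n$, let $2\le\mu\le N_1/r$, and let $N_2\ge r(\lfloor t/2\rfloor+1)$. There is a set $\Gamma$ with $K\le t+1$ and the following property. Suppose that an adaptive scheme reads at most $M$ tubes, and recovers with probability at least $2/3$ each tensor for which all of $\Gamma$ is $(r,\mu)$-admissible. Then*
$$M\ge\max\Big\{\frac{(t+1)rN_1}2,\ \frac{\mu rN_2}6\Big\}.$$

*Proof.* Let $\Gamma=\{\sigma:\sigma(k)=kn/t\text{ for }0\le k<t\}$ and $b=\lfloor t/2\rfloor+1\ge(t+1)/2$.

Split the rows into $r$ nearly equal groups. Let $U$ have the normalized indicators of these groups as its columns. The projection onto its column space has diagonal entries strictly below $2r/N_1$. Form $U_0,\dots,U_{b-1}$ by adding independent uniform perturbations to all entries of $U$, small enough to preserve this bound and the rank. For $k<t$, set
$$T_k=\Big[\,\big(\cos(2\pi gk/t)\,U_g\big)_{g=0}^{b-1}\ \ \ 0\,\Big],$$
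with the blocks placed side by side. Set $T_k=0$ for $k\ge t$.

For $\sigma\in\Gamma$, the slice $T_{\sigma,f}$ has a single nonzero block. It is a multiple of $U_g$, where $g\equiv\pm f\pmod t$. So all of $\Gamma$ is admissible. Each tube reveals at most one of $brN_1$ independent continuous parameters. A scheme that reads fewer than $brN_1$ tubes therefore succeeds with probability zero.

For the second bound, let every $T_k$ be the indicator of the same $\lceil N_1/(\mu r)\rceil$ random entries of one random column. All labelings are admissible for this tensor and for the zero tensor. The scheme's run on the zero tensor meets the random support with probability at most $2M/(\mu rN_2)$. To distinguish the two tensors, this probability must be at least $1/3$. ∎

When $n$ is a power of two, Theorem 4 covers every order of magnitude of $K$. For any $n$, the case $t=n$ is the single-labeling setting of [1]. There, low tubal rank and column incoherence can require reading the entire grid when $N_2=r(\lfloor n/2\rfloor+1)$.

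## VII. Conclusions

When access points are numbered arbitrarily, low tubal rank is equivalent, within a factor of three, to a common-factor model that involves no Fourier transform. Information about the order enlarges the model by a factor of order $K$ in rank. In the worst case it raises the number of surveyed columns by the same factor.

Several points remain open. For even $n$, the best constant in Theorem 1 lies between $3-2/n$ and $3$. The sampling lower bound at intermediate $K$ uses divisors of $n$. Theorem 2 applies to arbitrary data, but Theorem 3 assumes noiseless measurements, and we have not tested the scheme on measured fingerprints.

## Appendix

### A. Proof of Lemma 1

Put $\theta=1/\lambda$ and $\phi(P)=\operatorname{tr}(P-\mathrm{Id}-\log P)$. Over real positive definite $P,Q$, minimize
$$\theta\sum_k\operatorname{tr}(PA_kQA_k^\top)+\phi(P)+\phi(Q).$$
All three terms are nonnegative, and $\phi$ tends to infinity as an eigenvalue tends to $0$ or $\infty$. So the minimum $\Psi(\theta)$ is attained. Fix a minimizer.

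Stationarity in $P$ gives $P^{-1}=\mathrm{Id}+\theta\sum_kA_kQA_k^\top$, and similarly for $Q$. Thus
$$\sum_kB_kB_k^\top=\mathrm{Id}-P,\qquad\sum_kB_k^\top B_k=\mathrm{Id}-Q .$$
Therefore $P,Q\preceq\mathrm{Id}$, the tensor $\mathcal B$ is balanced, and
$$\kappa_\lambda=\operatorname{tr}(\mathrm{Id}-P)=\operatorname{tr}(\mathrm{Id}-Q)=\theta\sum_k\operatorname{tr}(PA_kQA_k^\top).\tag2$$

**(a)** Let $\kappa=\sup_\lambda\kappa_\lambda$, which is finite by (2). As a minimum of affine functions, $\Psi$ is concave, with supergradient $\kappa_\lambda/\theta$ at $\theta$. Integrating gives $\Psi(e^t)\le\Psi(1)+\kappa t$ for $t\ge0$. So at $\theta=e^t$, the eigenvalues $p_i,q_j\le1$ of $P,Q$ satisfy
$$\sum_i\log(1/p_i)+\sum_j\log(1/q_j)\le\kappa t+O(1),$$
where the $O(1)$ term does not depend on $t$.

Fix $\gamma\in(0,1)$. For $y\in[0,\gamma t]$, let $\Pi_1$ project onto the eigenvectors of $P$ with $\log(1/p_i)\le y$. Let $\Pi_2$ project onto those of $Q$ with $\log(1/q_j)\le\gamma t-y$. By averaging over $y$, some choice makes the coranks sum to at most $(\kappa t+O(1))/(\gamma t)$.

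Since $\Pi_1\preceq e^yP$ and $\Pi_2\preceq e^{\gamma t-y}Q$, equation (2) gives
$$\sum_k\|\Pi_1A_k\Pi_2\|_F^2\le e^{(\gamma-1)t}\kappa .$$
Let $t\to\infty$ along a sequence on which both projections converge. We obtain $\rho(\mathcal A)\le\kappa/\gamma$. Now let $\gamma\to1$.

**(b)** The eigenvalues of $\mathrm{Id}-P$ lie in $[0,1]$ and sum to at most the integer $s$. Hence $P$ is a convex combination of projections of corank at most $s$, and so is $Q$. The sum in (2) is bilinear in $(P,Q)$ and is at most $\lambda s$. Some pair of these projections therefore gives a value at most $\lambda s$. ∎

### B. Proof of Lemma 2

Let $x_k=\omega^{\sigma(k)}$ and $\nu=n-1$. Let $\Pi$ be the projection of $\mathbb R^n$ onto the zero-sum hyperplane. Since $n\ge3$,
$$|x_k|=1,\qquad\sum_kx_k=\sum_kx_k^2=0.\tag3$$
Symmetry and (3) give $\mathbb E\,x_a\bar x_b=\frac n\nu\Pi_{ab}$. This proves the first assertion.

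The tensor $\mathsf M_{abcd}=\mathbb E\,x_a\bar x_bx_c\bar x_d$ is invariant under permutations of the coordinates. So it is a linear combination, over partitions of its four positions, of the indicators that the indices are constant on each block. Applying $\Pi$ in each position fixes $\mathsf M$ and kills every partition with a singleton block. Hence $\mathsf M$ lies in the span of
$$F_1=\Pi_{ab}\Pi_{cd},\quad F_2=\Pi_{ad}\Pi_{bc},\quad F_3=\Pi_{ac}\Pi_{bd},\quad F_4=\sum_k\Pi_{ka}\Pi_{kb}\Pi_{kc}\Pi_{kd}.$$
It is therefore determined by its inner products with these four tensors. By (3), they are $n^2,n^2,0,n$. For distinct $i,j\le3$,
$$\langle F_i,F_i\rangle=\nu^2,\quad\langle F_i,F_j\rangle=\nu,\quad\langle F_i,F_4\rangle=\frac{\nu^2}n,\quad\langle F_4,F_4\rangle=\frac{\nu(\nu^2-\nu+1)}{n^2}.$$
Substitution now verifies that
$$\mathsf M=\frac n{\nu-1}\Big(F_1+F_2-\frac{F_3+nF_4}\nu\Big).$$
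Contract this identity with $\operatorname{tr}(B_aB_b^\top B_cB_d^\top)$ and use $\sum_kB_k=0$. The result is
$$\mathbb E_\sigma\|B_{\sigma,1}B_{\sigma,1}^*\|_F^2=\frac n{\nu-1}\Big(S_1+S_2-\frac{X+nY}\nu\Big),\tag4$$
where $X=\sum_{a,b}\operatorname{tr}\big[(B_aB_b^\top)^2\big]$ and $Y=\sum_a\|B_a^\top B_a\|_F^2$.

Cauchy–Schwarz gives $nY\ge S_2$, so
$$X+nY\ge X+S_2=\tfrac12\sum_{a,b}\|B_aB_b^\top+B_bB_a^\top\|_F^2 .$$
The last sum and $S_1$ are unchanged by a real orthogonal change of basis in the slice index. Since $\sum_kB_k=0$, such a change leaves at most $\nu$ nonzero slices $B'_a$. Keeping only the terms with $a=b$ gives
$$X+nY\ge2\sum_a\|B'_aB_a'^\top\|_F^2\ge2S_1/\nu .$$
Transposing all slices fixes $X$ and $Y$ and exchanges $S_1$ and $S_2$. Hence $X+nY\ge(S_1+S_2)/\nu$. Insert this in (4) and use $\frac n{\nu-1}(1-\nu^{-2})=n^2/\nu^2$. ∎

### C. Proof of Lemma 3

Besides Gaussian concentration, we use three known results.

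- **Permanent inequality [15].** For functions $g_k:\mathbb Z_n\to[0,\infty)$ and uniform $z\in\mathbb Z_n$,
$$\mathbb E_\sigma\prod_kg_k(\sigma(k))\le\prod_k\big(\mathbb E_z\,g_k(z)^2\big)^{1/2}.$$
- **Subgaussian comparison [16, Theorem 1.1],** which strengthens a theorem of Talagrand. Let $Z$ be a centered real random vector with $\Pr[|\langle v,Z\rangle|>y]\le2e^{-y^2/2}$ for all unit $v$ and $y\ge0$. Then $\mathbb E\,\Phi(Z)\le\mathbb E\,\Phi(c_0G)$ for every convex $\Phi$. Here $G$ is standard Gaussian and $c_0$ is absolute.
- **Noncommutative Khintchine inequality [17].** Let $B(g)=\sum_kg_kB_k$ with independent real standard Gaussians $g_k$. For every integer $q\ge1$,
$$\mathbb E\operatorname{tr}\big(B(g)B(g)^\top\big)^q\le(2q)^q\max\Big\{\operatorname{tr}\Big(\sum_kB_kB_k^\top\Big)^q,\ \operatorname{tr}\Big(\sum_kB_k^\top B_k\Big)^q\Big\}.$$

Let $b=\max\{1,\lfloor\log_3(n/2)\rfloor\}$, so that $\log n\le Cb$. Call $(f_1,\dots,f_b)$ *dissociated* if no nontrivial combination with coefficients in $\{-1,0,1\}$ vanishes modulo $n$. Our use of such tuples follows Rudin [18] and Chang [19]. Fix one, and consider the random array
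$$Z=\big(\omega^{f_j\sigma(k)}\big)_{j,k}\in\mathbb C^{b\times n}\cong\mathbb R^{2bn}.$$

*1) The array is subgaussian for uniform $\sigma$.* For $\alpha\in\mathbb C^b$, convexity of the exponential gives
$$e^{\operatorname{Re}(\alpha_j\omega^{f_jz})}\le\cosh|\alpha_j|+\frac{\sinh|\alpha_j|}{|\alpha_j|}\operatorname{Re}(\alpha_j\omega^{f_jz}).$$
Multiply over $j$ and average over $z$. Dissociation removes every term except $\prod_j\cosh|\alpha_j|$, which is at most $e^{|\alpha|^2/2}$. The permanent inequality then gives $\mathbb E_\sigma e^{\langle v,Z\rangle}\le e^{|v|^2}$ for all $v\in\mathbb R^{2bn}$.

So the comparison theorem applies to $Z/\sqrt2$. With $c=\sqrt2c_0$, every convex $\Phi$ satisfies
$$\mathbb E_\sigma\Phi(Z/c)\le\mathbb E\,\Phi(G).\tag5$$
Here the entries of $G$ have independent standard real and imaginary parts.

*2) The Gaussian estimate.* Define the seminorm
$$\mathsf N(y)=\Big(\sum_{j=1}^b\Big\|\sum_ky_{jk}B_k\Big\|_{(r)}^2\Big)^{1/2}.$$
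Balance gives $\|\sum_kv_kB_k\|_{\rm op}\le|v|$ for $v\in\mathbb C^n$. So $\mathsf N$ is $\sqrt r$-Lipschitz.

Take $q=1+\lceil\log_+(\kappa/r)\rceil$. By balance, both traces in the Khintchine inequality are at most $\kappa$. Hölder's and Jensen's inequalities give
$$\mathbb E\|B(g)\|_{(r)}^2\le r^{1-1/q}\cdot2q\,\kappa^{1/q}\le2erq .$$
Separating real and imaginary parts, we obtain $\mathbb E\,\mathsf N(G)\le w:=(8erqb)^{1/2}$. Gaussian concentration gives $\Pr[\mathsf N(G)>w+u]\le e^{-u^2/(2r)}$ for $u\ge0$. Hence the convex function
$$\Phi(y)=\exp\big((\mathsf N(y)-w)_+^2/(4r)\big)$$
satisfies $\mathbb E\,\Phi(G)\le2$.

*3) Restriction to $\Gamma$.* Let $p=|\Gamma|/n!$. By (5), $\mathbb E_\Gamma\Phi(Z/c)\le2/p$. Jensen's inequality gives
$$\mathbb E_\Gamma(\mathsf N(Z)/c-w)_+^2\le4r\log(2/p)\le4rK\log n .$$
Write $\psi(f)=\mathbb E_\Gamma\|B_{\sigma,f}\|_{(r)}^2$. We conclude that every dissociated tuple satisfies
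$$\sum_{j=1}^b\psi(f_j)=\mathbb E_\Gamma\mathsf N(Z)^2\le2c^2(w^2+4rK\log n)\le Crb(q+K).\tag6$$

*4) Averaging over tuples.* Draw $f_1,\dots,f_b$ independently and uniformly from $\mathbb Z_n$, and condition on $f_j=f\ne0$. A nontrivial combination involving only $f_j$ does not vanish. Any other nontrivial combination vanishes with probability $1/n$. By the choice of $b$, the tuple is dissociated with conditional probability at least $1/2$. Therefore
$$\frac b{2n}\sum_{f\ne0}\psi(f)\le\mathbb E\Big[\mathbf 1_{\rm dissociated}\sum_j\psi(f_j)\Big]\le Crb(q+K)$$
by (6). Finally, $\|B_{\sigma,0}\|_{\rm op}\le\sqrt n$ gives $\psi(0)/n\le r$. ∎

### D. Proof of Theorem 2

Let $A_k=T_k-\bar T$ as before. Separating the zero frequency,
$$\mathbb E_\Gamma e_r(\sigma)=n\,\tau_r(\bar T)+E,\qquad E=\mathbb E_\Gamma\frac1n\sum_f\tau_r(A_{\sigma,f}).$$
Scale $\mathcal A$ by Lemma 1. Since $P$ and $Q$ are contractions, $\tau_r(A_{\sigma,f})\ge\lambda\,\tau_r(B_{\sigma,f})$. Parseval's identity and Lemma 3 give
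$$E\ge\lambda\big(\kappa_\lambda-Cr(K+\log_+(\kappa_\lambda/r))\big).$$

Let $s=\lceil C'r\epsilon^{-1}(K+\log(1/\epsilon))\rceil$ for a large absolute constant $C'$. If $\kappa_\lambda>s$, the subtracted term is at most $\epsilon\kappa_\lambda/2$. To see this, write $\log(\kappa_\lambda/r)=\log(\epsilon\kappa_\lambda/r)+\log(1/\epsilon)$. Since $1-\epsilon/2\ge1/(1+\epsilon)$, we have
$$\kappa_\lambda>s\quad\Longrightarrow\quad E>\frac{\lambda s}{1+\epsilon}.\tag7$$

If $E>0$, choose $\lambda=(1+\epsilon)E/s$. Then (7) forces $\kappa_\lambda\le s$, and Lemma 1(b) applies. If $E=0$, then (7) forces $\kappa_\lambda\le s$ for every $\lambda$, and Lemma 1(a) applies. In both cases there are projections of corank at most $s$ with
$$\sum_k\|\Pi_1A_k\Pi_2\|_F^2\le(1+\epsilon)E .$$

Let $R$ be a best rank-$r$ approximation of $\bar T$, and put $S_k=R+A_k-\Pi_1A_k\Pi_2$. Then $\rho(\mathcal S)\le r+2s$. Because $\sum_kA_k=0$, the cross terms cancel and
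$$\|\mathcal T-\mathcal S\|_F^2=n\,\tau_r(\bar T)+\sum_k\|\Pi_1A_k\Pi_2\|_F^2\le(1+\epsilon)\,\mathbb E_\Gamma e_r(\sigma).$$
The last assertion of the theorem follows by taking $\epsilon=1$. ∎

### E. Proof of Theorem 3

Fix an admissible $\sigma$ and a frequency $f$. Let $u_i$ be the rows of a matrix whose columns form an orthonormal basis of the column space of $T_{\sigma,f}$. For uniform $i$, the matrix $u_i^*u_i$ has mean $\mathrm{Id}/N_1$ and norm at most $\mu r/N_1$. By the matrix Chernoff bound [20, Theorem 1.1], a sum of $m$ independent copies is singular with probability at most $re^{-m/(\mu r)}$.

When this sum is nonsingular, $W_{\sigma,f}$ is the whole row space of $T_{\sigma,f}$. A union bound over $f$ gives
$$\Pr[\text{some horizontal slice of }\mathcal T\text{ is not in }L_\sigma]\le\frac\delta{3h}.\tag8$$

**(a)** All of $\sigma_1,\dots,\sigma_h$ are admissible except with probability $\delta/3$. By (8), $L$ therefore contains every horizontal slice of $\mathcal T$ except with probability $2\delta/3$. Restriction to $J$ is injective on $L$ by construction, so in that case the output is exact.

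It remains to bound $|J|$. Condition on the first pass. Call a subspace *stable* if it lies in $L_\sigma$ for at least half of the $\sigma\in\Gamma$. The zero space is stable, and so is any subspace of a stable space.

After the first draw, the running intersection has dimension at most $rn$. While it is unstable, each further draw lowers its dimension with conditional probability above $1/2$. Since $rn\le(h-1)/4$, Hoeffding's inequality gives
$$\Pr[L\text{ is unstable}]\le\Pr\big[\operatorname{Bin}(h-1,\tfrac12)<rn\big]\le e^{-(h-1)/8}\le\delta/3 .$$
If $L$ is stable, the slices chosen in the second pass satisfy the hypotheses of Lemma 4. Hence $|J|\le CKr$.

**(b)** Use the same first pass. Call a horizontal slice a *candidate* if it lies in $L_\sigma$ for at least two thirds of the $\sigma\in\Gamma$.

By (8), Markov's inequality and $h\ge4$, the following holds with probability at least $1-\delta$: the admissible labelings for which the event in (8) occurs make up at most $1/12$ of $\Gamma$. Since $3/4-1/12=2/3$, every horizontal slice of $\mathcal T$ is then a candidate.

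Start with $J=\emptyset$. While two distinct candidates agree on $J$, add a column on which they differ. Their difference lies in $L_\sigma$ for at least a third of $\Gamma$. By Lemma 4, the process stops with $|J|\le CKr$. Read these columns, and for each row output the unique candidate that agrees with them. ∎
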